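\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\D}{\mathcal D}
\newcommand{\fl}[2]{\langle #1\rangle_{#2}}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}[dfn]{Example}
\newtheorem*{remk}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{coro}[dfn]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\title{Conflations in Different Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{conflation in base $b$} of distributions $P_1,\dots,P_n$ is the
limiting law of independent observations from them, conditioned to agree to
more and more digits in base $b$. Hill introduced it for $b=2$ and remarked
that the base is unimportant. Here the possible dependence on the base is
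determined exactly. Given any set of pairwise multiplicatively independent
bases, distributions $Q_b$ are the conflations of $n$ copies of a single
distribution if and only if they can be multiplied by positive constants so
that none exceeds $2^{n-1}$ times another. In particular, the binary and
decimal conflations of a distribution with itself, when both exist, can differ
by $1/3$ in total variation and by no more. The characterization extends, with
an explicit constant, to inputs with bounded likelihood ratios. Without such a
bound there is no constraint. For $1\le p_i<\infty$, overlapping densities
$f_i\in L^{p_i}$ conflate to their normalized product in every base if
$\sum 1/p_i\le1$, whereas if $\sum 1/p_i>1$ every family $\{Q_b\}$ occurs, even
with an integrable product.
\end{abstract}

\section{Introduction}

\emph{Conflation} was proposed by Hill \cite{H} (see also \cite{HM}) as a way
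to merge independent measurements of one quantity. One observation is drawn
from each of $P_1,\dots,P_n$, the outcome is kept only if all the observations
fall in the same dyadic interval of length $2^{-j}$, and $j$ tends to infinity.
For discrete inputs with a common atom, and for the usual continuous ones, this
gives the normalized product of the mass functions or densities. The advantage
of the limit over the product formula is that it can be applied to arbitrary
distributions.

The definition, however, singles out the base 2. In the remark following
\cite[Definition~2.1]{H}, it is asserted that the results also hold for ternary
or decimal intervals. It is natural to hope for more, namely that the conflation
itself is the same in every base. If it is not, then one would like to know how
far apart two laboratories can be when they start from the same inputs, and one
records binary digits while the other records decimals.

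Some dependence is to be expected, since conditioning on a null event is
sensitive to the way the event is approximated; see \cite{CP} on the
Borel--Kolmogorov paradox. But here the approximating events are prescribed,
and the cells all have equal length. On the other side, it is standard in the
theory of $L^q$ dimensions (e.g.\ \cite{PS}) that the sums $\sum_I P(I)^n$
over two grids of comparable mesh agree up to a constant factor. That suffices
for dimensions, where constants disappear. For conflations it gives a bound,
but neither the best bound nor a description of the limits that occur.

Both are obtained below, for any number of bases at once. Suppose that no two
of the bases have a common power. Then the families of conflations of $n$
identical inputs are precisely the families obtained from one distribution by
reweighting with functions that take values in $[2^{1-n},1]$, and normalizing.
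If the inputs are allowed to differ, with likelihood ratios that vary by a
factor of at most $K$, the same holds with $2^{n-1}$ replaced by an explicit
constant $C_n(K)$ (Theorem~\ref{main}). Thus for such inputs the conflations
that exist all have the same null sets, and for identical inputs the Shannon
information of an event changes by at most $2(n-1)$ bits from one base to
another. The constant cannot be read off from a single pair of grids, where
larger discrepancies occur (Example~\ref{six}). Nor can the bases be checked
two at a time (Example~\ref{three}).

For inputs with unbounded likelihood ratios, the same construction locates the
limit of the product formula. It is stated in \cite[Theorem~3.3]{H} that the
formula holds whenever the product of the densities has finite positive
integral. This is correct in the range of H\"older's inequality, which includes
all bounded densities. For every choice of finite exponents outside that range
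it fails: small perturbations of normal densities, with integrable product, can
have any prescribed conflations in pairwise independent bases
(Theorem~\ref{lp}).

Two earlier lines of work are close in spirit. Schmidt \cite{S} showed that the
normality of a number can be prescribed separately in multiplicatively
independent bases, and Corollary~\ref{exist} is an analog for the existence of
conflations. Boylan, Mills and Ward \cite{BMW} constructed a measure that is
dyadic and triadic doubling but not doubling, and this was extended to finitely
many bases in \cite{ABMPZ} and to all bases in \cite{APRY}. The idea of
building a measure at places where endpoints of different grids nearly coincide
comes from those constructions. Since a conflation is a limit, such places are
needed here at every small scale and with prescribed offsets. They are supplied
by the finiteness theorem for unit equations \cite{E,ESS}, which is the only
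deep result used.

\section{Conflations in Base $b$ and Comparable Distributions}

In what follows $n\ge2$ is fixed, $\PP$ is the set of Borel probability
measures on $\R$, $\delta_x$ is the unit mass at $x$, $\|\mu\|$ is the total
mass of $\mu$, and $\mu(\phi)=\int\phi\,d\mu$. The abbreviation a.c.\ stands
for absolutely continuous. A \emph{test function} is a uniformly continuous
$\phi:\R\to[0,1]$, and $\omega$ denotes its modulus of continuity. Finite
measures converge weakly if and only if their integrals of test functions
converge. For an interval $I=(x,y]$, write $x_I=y$. The partition of $\R$ into
the \emph{cells} $((k-1)h,kh]$, $k\in\Z$, is denoted by $\D_h$. A \emph{base}
is an integer $b\ge2$. For $0<s\le1$, $\fl sb$ is the largest number $b^{-j}$,
$j\ge0$, that does not exceed $s$, so $s/b<\fl sb\le s$.

\begin{dfn}
For finite Borel measures $P_1,\dots,P_n$ and $h>0$, let
\[
\Pi(A)=\prod_{i=1}^nP_i(A),\qquad
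\mu_h=\sum_{I\in\D_h}\Pi(I)\,\delta_{x_I},\qquad Z(h)=\|\mu_h\|.
\]
If $\mu_{b^{-j}}/Z(b^{-j})$ converges weakly as $j\to\infty$, its limit is the
\emph{conflation in base $b$}, written $\&_b(P_1,\dots,P_n)$.
\end{dfn}

For $b=2$ this is \cite[Definition~2.7]{H}, because vague convergence of
probability measures to a probability measure is weak convergence. Multiplying
the inputs by positive constants does not affect $\&_b$.

Bases $a$ and $b$ will be called \emph{independent} if $\log a/\log b$ is
irrational. The bases that are not perfect powers are pairwise independent, and
every base is a power of one of them. If $\&_b$ exists, then $\&_{b^r}$ exists
and equals it. Hence conflations in dependent bases agree when both exist, and
it is enough to describe the possible values for pairwise independent bases.

\begin{dfn}
Let $1\le K<\infty$. The measures $P_1,\dots,P_n$ are \emph{$K$-comparable} if
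\[
P_i(A)P_l(A')\le K\,P_i(A')P_l(A)\quad\text{for all $i,l$ and all Borel $A,A'$.}
\]
The associated constant is
\begin{equation}\label{C}
C_n(K)=\max\left\{\frac{\prod_{i=1}^n(1+r_i)}{1+\prod_{i=1}^nr_i}:\
0<r_i\le Kr_l\text{ for all }i,l\right\}.
\end{equation}
\end{dfn}

Thus $K$-comparable distributions have the same null sets, and each of their
likelihood ratios varies by a factor of at most $K$. Distributions are
$1$-comparable exactly when they are identical. The maximum in \eqref{C} is
attained, since the quotient exceeds $1$ and tends to $1$ when the $r_i$ tend
to $0$ or to $\infty$. Two special values are
\[
C_n(1)=2^{n-1},\qquad C_2(K)=1+\tfrac12\bigl(K^{1/2}+K^{-1/2}\bigr).
\]
The first follows from convexity of $r^n$. For the second, the quotient is
$1+(r_1+r_2)/(1+r_1r_2)$, which is largest when $r_1/r_2=K$ and $r_1r_2=1$.

The following characterization is the main result.

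\begin{thm}\label{main}
Let $1\le K<\infty$ and $C=C_n(K)$. Let $B$ be a nonempty, finite or infinite,
set of pairwise independent bases, and let $Q_b\in\PP$ for $b\in B$. The
following are equivalent:
\begin{itemize}
\item[\rm(i)] there are $K$-comparable $P_1,\dots,P_n\in\PP$ such that
$\&_b(P_1,\dots,P_n)=Q_b$ for all $b\in B$;
\item[\rm(ii)] there are a.c.\ distributions as in {\rm(i)};
\item[\rm(iii)] there are constants $c_b>0$ such that $c_aQ_a\le Cc_bQ_b$ for
all $a,b\in B$;
\item[\rm(iv)] there are $\lambda\in\PP$ and Borel functions
$v_b:\R\to[1/C,1]$ such that $dQ_b=v_b\,d\lambda/\lambda(v_b)$ for all
$b\in B$.
\end{itemize}
\end{thm}

Trivially (ii) implies (i). Section~3 shows that (i) implies (iii), and
Section~5 that (iii) implies (iv) and (iv) implies (ii). One extremal case is
simple enough to verify directly.

\begin{exam}\label{third}
Let $\nu$ have density $c/(|x|\log^2|x|)$ on $0<|x|<1/20$, so that
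$L(r)=\nu(0,r]=c/\log(1/r)$ for small $r$. Let $P$ be the sum of the translates
of $\nu$ centered at $1/3$ and at $1/2$, and take $n=2$ and $P_1=P_2=P$.

For $h=2^{-j}$, the two cells with endpoint $1/2$ contribute $2L(h)^2$ to
$Z(h)$. The cell containing $1/3$ contributes
$(L(h/3)+L(2h/3))^2\sim4L(h)^2$. Any other cell of positive mass lies at a
distance $uh$ from the nearer center, with $u\ge1/3$, and has mass
$O(1/(u\log^2(uh)))$. Splitting at $u=h^{-1/2}$ shows that these cells
contribute $O(L(h)^4+h^{1/2})$. For $h=3^{-j}$, the point $1/3$ is an endpoint
and $1/2$ is a midpoint, so the roles are exchanged. Therefore
\[
\&_2(P,P)=\tfrac23\delta_{1/3}+\tfrac13\delta_{1/2},\qquad
\&_3(P,P)=\tfrac13\delta_{1/3}+\tfrac23\delta_{1/2}.
\]
\end{exam}

\section{Bounds for Conflations of Comparable Distributions}

Cutting a cell in two reduces its contribution by a factor of at most $C$. The
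difficulty is that a cell of the coarser of two grids may be cut in three. The
proof of the next theorem looks at scales where the meshes nearly agree, so
that the third piece is very short. Either short pieces are negligible, or $Z$
decreases so slowly that one grid may be refined at almost no cost.

\begin{thm}\label{upper}
Let $P_1,\dots,P_n\in\PP$ be $K$-comparable, let $C=C_n(K)$, and let $B$ be any
set of bases for which $Q_b=\&_b(P_1,\dots,P_n)$ exists. Then there are
constants $c_b>0$ with $c_aQ_a\le Cc_bQ_b$ for all $a,b\in B$.
\end{thm}

The comparisons needed at fixed scales are collected first. Note that $Z(h)>0$
for comparable distributions.

\begin{lem}\label{compare}
Under the same hypotheses, let $\phi$ be a test function.
\begin{itemize}
\item[\rm(i)] If $\mathcal F$ is a family of disjoint intervals $(x,y]$ of
length at most $h$, then
$\sum_{I\in\mathcal F}\Pi(I)\phi(x_I)\le C\mu_h(\phi)+C\omega(h)Z(h)$.
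\item[\rm(ii)] If $h'\le2^rh$ for an integer $r\ge0$, then
$Z(h')\le C^{r+1}Z(h)$.
\item[\rm(iii)] If $h'\le h+\eta$ with $\eta>0$, then
\[
\mu_{h'}(\phi)\le C\mu_h(\phi)+C\omega(h)Z(h)
+nK\bigl(CZ(\eta)\bigr)^{1/n}Z(h')^{1-1/n}.
\]
\item[\rm(iv)] If $h/h'$ is an integer, then $Z(h')\le Z(h)$ and
\[
\mu_h(\phi)\le\mu_{h'}(\phi)+\omega(h)Z(h)+Z(h)-Z(h').
\]
\end{itemize}
\end{lem}

\begin{proof}
For disjoint Borel sets $A$ and $A'$,
\begin{equation}\label{split}
\Pi(A)+\Pi(A')\le\Pi(A\cup A')\le C\bigl(\Pi(A)+\Pi(A')\bigr).
\end{equation}
The first inequality follows by expanding the product. The second is trivial if
either set is null, and otherwise follows from \eqref{C} with
$r_i=P_i(A)/P_i(A')$.

For (i), each $I\in\mathcal F$ meets at most two cells $J\in\D_h$, and
$|x_I-x_J|\le h$ for these. By the two inequalities in \eqref{split},
\[
\sum_I\Pi(I)\phi(x_I)\le C\sum_J\sum_I\Pi(I\cap J)\phi(x_I)
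\le C\sum_J\Pi(J)\bigl(\phi(x_J)+\omega(h)\bigr).
\]
For (ii), part (i) with $\phi=1$ gives $Z(h')\le CZ(2^rh)$, and \eqref{split}
gives $Z(2s)\le CZ(s)$ for all $s$.

For (iii), by (i) it may be assumed that $h'>h$. Split each $I\in\D_{h'}$ into
a right part $I^\circ$ of length $h$ and a left part $E_I$ of length at most
$\eta$. If $\Pi(I)>0$, the numbers $e_i=P_i(E_I)/P_i(I)$ satisfy
$e_i\le Ke_l$, and so $e_i\le K(\prod_le_l)^{1/n}$. Hence
\[
\Pi(I)-\Pi(I^\circ)=\Pi(I)\Bigl(1-\prod_i(1-e_i)\Bigr)
\le nK\,\Pi(E_I)^{1/n}\Pi(I)^{1-1/n}.
\]
Sum over $I$ by H\"older's inequality, using $\sum_I\Pi(E_I)\le CZ(\eta)$ from
(i), and apply (i) to the intervals $I^\circ$.

For (iv), $\D_{h'}$ refines $\D_h$. The differences
$\Pi(I)-\sum_{I'\subset I}\Pi(I')$, where $I\in\D_h$ and $I'\in\D_{h'}$, are
nonnegative and have sum $Z(h)-Z(h')$. Also
$\phi(x_I)\le\phi(x_{I'})+\omega(h)$ when $I'\subset I$. These facts give both
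assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Suppose first that $B$ is finite. It suffices to find a sequence of families of
meshes $h_b=b^{-j_b}\to0$, $b\in B$, with all ratios $h_a/h_b$ bounded, along
which
\begin{equation}\label{goal}
\mu_{h_a}(\phi)\le C\mu_{h_b}(\phi)+o(Z(h_b))
\end{equation}
for all $a,b\in B$ and all test functions $\phi$. Indeed, fix $b_0\in B$. By
Lemma~\ref{compare}(ii), along a subsequence each $Z(h_b)/Z(h_{b_0})$ tends to
a limit $c_b\in(0,\infty)$. Dividing \eqref{goal} by $Z(h_{b_0})$ then yields
$c_aQ_a(\phi)\le Cc_bQ_b(\phi)$.

By Dirichlet's theorem on simultaneous approximation, there are arbitrarily
large integers $T$ for which all the numbers $T/\log b$, $b\in B$, are as close
to integers as desired. So for each integer $m\ge1$ there is $t_m\in(0,1/m]$
such that $[t_m,t_m+t_m/m]$ contains a power of every $b\in B$.

\smallskip
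\noindent{\bf Case 1.} $\liminf_m Z(t_m/m)/Z(t_m)=0$.
Pass to a subsequence on which this ratio tends to $0$, and let $h_b$ be a
power of $b$ in $[t_m,t_m+t_m/m]$. By Lemma~\ref{compare}(ii), the numbers
$Z(t_m)$ and $Z(h_b)$, $b\in B$, agree up to bounded factors. Then
Lemma~\ref{compare}(iii) with $\eta=t_m/m$ gives \eqref{goal}.

\smallskip
\noindent{\bf Case 2.} $Z(t_m/m)\ge cZ(t_m)$ for some $c>0$ and all $m$.
Let $D=\max B$. For large $m$ put $L=\lfloor\log_Dm\rfloor-1$, and for
$0\le l\le L$ put
\[
s_l=t_mD^{-l},\qquad Y_l=\prod_{b\in B}Z(\fl{s_l}b).
\]
Since $\fl{s_L}b\ge t_m/m$, Lemma~\ref{compare}(ii) gives
\[
Z(\fl{s_0}b)\le CZ(t_m)\le(C/c)Z(t_m/m)\le(C^2/c)Z(\fl{s_L}b).
\]
Therefore some $l<L$, depending on $m$, satisfies
$Y_{l+1}/Y_l\ge(c/C^2)^{|B|/L}$, and this bound tends to $1$ as $m\to\infty$.
Put $h_b=\fl{s_l}b$ and $h_b'=\fl{s_{l+1}}b$. Each factor $Z(h_b')/Z(h_b)$ of
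$Y_{l+1}/Y_l$ is at most $1$, so each tends to $1$. Moreover $h_a/h_b\le D$ and
$h_a'\le s_l/D<h_b$ for all $a,b\in B$. By parts (iv), (i) and (ii) of
Lemma~\ref{compare},
\[
\mu_{h_a}(\phi)\le\mu_{h_a'}(\phi)+o(Z(h_a))\le C\mu_{h_b}(\phi)+o(Z(h_b)),
\]
which is \eqref{goal}.

\smallskip
If $B$ is infinite, exhaust it by finite sets containing $b_0$, and normalize
their constants by $c_{b_0}=1$. Comparing total masses shows that all the
constants lie in $[1/C,C]$, and a diagonal subsequence gives constants for the
whole of $B$.
\end{proof}

For identical inputs, Theorem~\ref{upper} bounds the cross ratio
$Q_a(A)Q_b(A')/(Q_a(A')Q_b(A))$ by $4^{n-1}$. The measures $\mu_h$ need not
obey this bound, however fine the meshes.

\begin{exam}\label{six}
Let $h=2^{-j}$ and $h'=3^{-k}$, where $j\ge1$ and $3^k\ge2^j+2$. By
coprimality, some endpoint of $\D_{h'}$ lies exactly $hh'$ to the right of an
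endpoint of $\D_h$. Hence some cell of $\D_h$ is cut by $\D_{h'}$ into three
pieces, and some cell of $\D_{h'}$ is cut by $\D_h$ into two. After an integer
translation these cells are far apart. Let $P$ have one atom of mass $1/5$ in
each of the five pieces, and let every $P_i$ be $P$. Then the ratio of the mass
of $\mu_h$ to that of $\mu_{h'}$ is $3^{n-1}$ near the first cell and $2^{1-n}$
near the second. The cross ratio is $6^{n-1}$.
\end{exam}

\section{Intervals with Prescribed Cuts in Several Bases}

In Example~\ref{third}, each of two concentrations of mass is cut in half by
one base and left whole by the other. To obtain all the families in
Theorem~\ref{main}, one needs short intervals that each base cuts in a
proportion chosen in advance.

The following form of the unit equation theorem, due to Evertse \cite{E} and
independently to van der Poorten and Schlickewei, will be used; see \cite{ESS}
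for a quantitative version. \emph{If $\Gamma$ is a finitely generated subgroup
of $\mathbb Q^*$ and $a_1,\dots,a_r\in\mathbb Q^*$, then
$a_1z_1+\dots+a_rz_r=1$ has only finitely many solutions in $\Gamma^r$ for
which no nonempty subsum of the left side vanishes.}

\begin{lem}\label{equi}
Let $F$ be a finite set of pairwise independent bases, and let $\delta>0$.
There are $\eta>0$ and $s_*\in(0,1]$ with the following property. For all
$s\le s_*$, all intervals $U$ of length $\delta$, and all real $\alpha_b$, the
set
\[
\bigl\{x\in U:\operatorname{dist}(x/\fl sb+\alpha_b,\Z)\le\delta
\text{ for all }b\in F\bigr\}
\]
has Lebesgue measure at least $\eta$.
\end{lem}

\begin{proof}
Assume $F\ne\emptyset$, and write $N_b=1/\fl sb$. The first step is to show
that for each nonzero $\xi\in\Z^F$,
\begin{equation}\label{freq}
\Bigl|\sum_{b\in F}\xi_bN_b\Bigr|\to\infty\quad\text{as }s\to0.
\end{equation}
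If not, the sum equals a fixed integer $-\xi_1$ along a sequence $s\to0$. With
$N_1=1$, this says that $\sum_{b\in F\cup\{1\}}\xi_bN_b=0$. Discard the terms
with zero coefficient. Along a subsequence, one fixed set $E$ indexes a minimal
nonempty vanishing subsum, and $|E|\ge2$. Take distinct $a,b\in E$ with
$b\ne1$. After division by $-\xi_aN_a$, the unit equation theorem shows that
$N_b/N_a$ takes only finitely many values. Since $N_b\to\infty$, some value is
taken with two different values of $N_b$. Then a positive power of $b$ is a
power of $a$, which is impossible. This proves \eqref{freq}.

Choose a continuous function $\chi:(\R/\Z)^F\to[0,1]$, with mean $3\epsilon>0$,
that vanishes unless all coordinates are within $\delta$ of $0$. Let $T$ be a
real trigonometric polynomial uniformly within $\epsilon$ of $\chi-\epsilon$.
Then $T\le\chi$, and the constant term $T_0$ is at least $\epsilon$. The measure
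in question is at least $\int_UT((N_bx+\alpha_b)_{b\in F})\,dx$. The character
indexed by $\xi\ne0$ has integral of modulus at most $1/|\sum_b\xi_bN_b|$. By
\eqref{freq}, the whole integral tends to $T_0\delta$, uniformly in $U$ and
$(\alpha_b)$. Take $\eta=\epsilon\delta/2$.
\end{proof}

\begin{lem}\label{place}
Let $B$ be a set of pairwise independent bases. There is a nondecreasing
sequence of integers $m_k\ge2$, $k\ge k_*$, which takes each value $m\ge2$ at
least $2^m$ times, satisfies $2^{m_k}\le k$, and has the following property.
Put $s_k=2^{2^{m_k}-k}$. Suppose that for each $k$ at most $m_k^2$ labels $t$
are given, each with a target $y_{k,t}\in\R$ and cut positions
$\theta_{k,t,b}\in[0,1]$, $b\in B$. Then there are intervals
$J_{k,t}=(x_{k,t},x_{k,t}+2^{-k}]$, called the blocks of generation $k$, such
that
\begin{itemize}
\item[\rm(a)] $J_{k,t}\subset(y_{k,t},y_{k,t}+1/m_k]$;
\item[\rm(b)] for each $b\in B$ with $b\le m_k$, there is a real $\theta'$ with
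$|\theta'-\theta_{k,t,b}|\le1/m_k$ such that $x_{k,t}+\theta'2^{-k}$ is an
endpoint of $\D_h$ for every $h=b^{-j}\le s_k$;
\item[\rm(c)] $J_{k,t}$ is at distance more than $s_k$ from every other block
whose generation lies in $[\sqrt k,k]$.
\end{itemize}
\end{lem}

\begin{proof}
For $m\ge2$, let $\eta$ and $s_*$ be given by Lemma~\ref{equi} for
$F=B\cap[2,m]$ and $\delta=2^{-2^m}/m$. Choose integers $\kappa_m\ge2^m$, with
$\kappa_{m+1}\ge\kappa_m+2^m$, so large that for all $k\ge\kappa_m$ the number
$s=2^{2^m-k}$ satisfies
\[
s\le s_*,\qquad2^{-k}\le\delta,\qquad km^2\bigl(2^{-\sqrt k}+3s\bigr)<\eta.
\]
Set $k_*=\kappa_2$, and $m_k=m$ for $\kappa_m\le k<\kappa_{m+1}$.

Choose the blocks one at a time, in order of generation. To choose $x=x_{k,t}$,
apply Lemma~\ref{equi} with $s=s_k$, $U=(y_{k,t},y_{k,t}+\delta]$ and
$\alpha_b=\theta_{k,t,b}2^{-k}/\fl sb$. Every $x\in U$ satisfies (a). For a set
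of $x\in U$ of measure at least $\eta$, each point $x+\theta_{k,t,b}2^{-k}$,
$b\in F$, is within $\delta s=2^{-k}/m$ of a multiple of $\fl sb$. That
multiple is also a multiple of every $b^{-j}\le s$, so these $x$ satisfy (b).
At most $km^2$ earlier blocks are involved in (c), and each excludes a set of
$x$ of measure at most $2^{-\sqrt k}+3s$. Hence an admissible $x$ remains.
\end{proof}

To move by two or more, the sequence $m_k$ must pass through every occurrence
of the intermediate values. Consequently
\begin{subequations}
\begin{align}
|m_{k'}-m_k|&\le1&&\text{if }|k'-k|\le2^{m_k-1},\label{slowa}\\
m_{k+d}&\le2+\log_2d&&\text{if }d\ge2^{m_k-1}.\label{slowb}
\end{align}
\end{subequations}

At a given mesh, only a window of generations will matter, and the others will
be discarded by the next lemma. For a finite measure $\rho$ and $q>1$, put
\[
\|\rho\|_{h,q}=\Bigl(\sum_{I\in\D_h}\rho(I)^q\Bigr)^{1/q}.
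\]
By Minkowski's inequality this is countably subadditive in $\rho$.

\begin{lem}\label{holder}
\begin{itemize}
\item[\rm(i)] If $\rho$ has a density bounded by $R\|\rho\|$, then
\[
\|\rho\|_{h,q}\le\|\rho\|\min(1,Rh)^{1-1/q}.
\]
\item[\rm(ii)] Let $\sum_i1/q_i=1$ and $P_i=P_i'+P_i''$, and let $\mu_h'$ be
formed from $P_1',\dots,P_n'$. Then $\mu_h-\mu_h'$ is a nonnegative measure of
mass at most
\[
\prod_i\bigl(\|P_i'\|_{h,q_i}+\|P_i''\|_{h,q_i}\bigr)-\prod_i\|P_i'\|_{h,q_i}.
\]
\end{itemize}
\end{lem}

\begin{proof}
For (i), use $\sum_I\rho(I)^q\le\|\rho\|\max_I\rho(I)^{q-1}$. For (ii), expand
$\prod_i(P_i'(I)+P_i''(I))-\prod_iP_i'(I)$, and sum each term over $I$ by
H\"older's inequality.
\end{proof}

\section{Distributions with Prescribed Conflations}

The inputs will be sums of measures on the blocks of Lemma~\ref{place}. Their
masses decrease so slowly that at mesh $h$ nearly all of $Z(h)$ comes from
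blocks that are shorter than $h$, but still long enough for their cuts to be
under control. Given a probability density $\psi$ on $(0,1]$, the \emph{copy of
$\psi$ on $J_{k,t}$ with mass $M$} is the measure with density
$M2^k\psi(2^k(x-x_{k,t}))$.

\begin{thm}\label{lower}
Let $1\le K<\infty$ and $C=C_n(K)$, and let $B$ be a set of pairwise
independent bases. For every $\lambda\in\PP$ and all Borel functions
$v_b:\R\to[1/C,1]$, there are $K$-comparable a.c.\ distributions
$P_1,\dots,P_n$ with $\&_b(P_1,\dots,P_n)=v_b\lambda/\lambda(v_b)$ for all
$b\in B$.
\end{thm}

\begin{proof}
\emph{Construction.} Let $r_1,\dots,r_n$ attain the maximum in \eqref{C}. Let
$\psi_i$ be the density equal to $2r_i/(1+r_i)$ on $(0,\frac12]$ and to
$2/(1+r_i)$ on $(\frac12,1]$, and let $\Psi_i$ be its distribution function.
The function
\[
G(\theta)=\prod_i\Psi_i(\theta)+\prod_i\bigl(1-\Psi_i(\theta)\bigr)
\]
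is Lipschitz on $\R$, with $G(0)=1$ and $G(\frac12)=1/C$.

By the strong law of large numbers, almost every sequence $y_1,y_2,\dots$ of
independent samples from $\lambda$ satisfies
\begin{equation}\label{slln}
\frac1m\sum_{t=1}^mv_b(y_t)\delta_{y_t}\to v_b\lambda
\quad\text{weakly, for every }b\in B.
\end{equation}
Fix such a sequence. Apply Lemma~\ref{place} with labels $t=1,\dots,m_k$,
targets $y_{k,t}=y_t$, and cut positions satisfying
$G(\theta_{k,t,b})=v_b(y_t)$. Define
\[
M_{k_*}=1,\qquad M_{k+1}=M_k\exp(-m_k^{-2n}),
\]
and let $P_i$ be the sum over all $k$ and $t$ of the copies of $\psi_i$ on
$J_{k,t}$ with mass $M_k$. By \eqref{slowb},
\begin{equation}\label{tail}
\sum_{d>2^{m_k-1}}m_{k+d}M_{k+d}
\le M_k\sum_{d\ge1}(2+\log_2d)\exp\Bigl(\frac{-d}{(2+\log_2d)^{2n}}\Bigr)
=O(M_k).
\end{equation}
In particular the $P_i$ are finite a.c.\ measures, and they may be normalized
at the end.

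Separating the left and right halves of the blocks shows that
$(1+r_i)P_i=r_i\rho+\rho'$ for two measures $\rho,\rho'$ that do not depend on
$i$. So for every set $A$ that is not null, the ratio of $(1+r_i)P_i(A)$ to
$(1+r_l)P_l(A)$ lies between $1$ and $r_i/r_l$. Hence the $P_i$ are
$K$-comparable.

\smallskip
\emph{The main contribution.} Fix $b\in B$ and a test function $\phi$, and let
$h=b^{-j}$ with $j\to\infty$. Define $k_0$ and $m$ by
\begin{equation}\label{kzero}
2^{-k_0}\le h<2^{1-k_0},\qquad m=m_{k_0},
\end{equation}
so that $m\to\infty$. Put
\[
W=\{k:k_0<k\le k_0+2^{m-1}\},\qquad S=\sum_{k\in W}m_kM_k^n.
\]
Let $P_i'$ be the part of $P_i$ coming from the generations in $W$, and let
$P_i''=P_i-P_i'$.

For large $j$ and all $k\in W$, one has $m_k\ge m\ge b$, $h<s_k$ and
$\sqrt k\le k_0$. By Lemma~\ref{place}(c), no cell of $\D_h$ meets two blocks
with generations in $W$, so $\mu_h'$ is the sum of the contributions of the
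individual blocks. Let $g=x_{k,t}+\theta'2^{-k}$ be the endpoint given by
Lemma~\ref{place}(b). Since $-\frac12\le\theta'\le\frac32$ and $h\ge2^{1-k}$,
the block $J_{k,t}$ lies in the two cells adjacent to $g$. Its contribution
therefore has mass
\[
M_k^nG(\theta')=M_k^n\bigl(v_b(y_t)+O(1/m)\bigr),
\]
and by Lemma~\ref{place}(a) it is located within $1/m+h$ of $y_t$. These
estimates are uniform in $k$ and $t$, so \eqref{slln} gives
\begin{equation}\label{mainterm}
\mu_h'(\phi)=\sum_{k\in W}M_k^n\sum_{t=1}^{m_k}
\bigl(v_b(y_t)\phi(y_t)+o(1)\bigr)=S\bigl(\lambda(v_b\phi)+o(1)\bigr).
\end{equation}
The separation of the blocks also gives $\|P_i'\|_{h,n}\le S^{1/n}$. Finally,
$M_{k_0+d}\ge M_{k_0}/e$ for $1\le d\le m^{2n}$, and $m^{2n}\le2^{m-1}$ for
large $m$. Thus
\begin{equation}\label{Slarge}
S^{1/n}\ge m^2M_{k_0}/e.
\end{equation}

\smallskip
\emph{The other generations.} By \eqref{tail}, the generations after $W$ have
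total mass $O(M_{k_0})$. Generation $k_0-d$, where $d\ge0$, has at most $m$
blocks. Each has mass at most $e^{d/16}M_{k_0}$, because $m_k^{-2n}\le1/16$.
Since $\psi_i\le2$, Lemma~\ref{holder}(i) applies to these blocks with
$Rh\le2^{2-d}$. As $1-1/n\ge1/2$, it follows that
\[
\|P_i''\|_{h,n}\le O(M_{k_0})+mM_{k_0}\sum_{d\ge0}e^{d/16}2^{1-d/2}
=O(mM_{k_0}).
\]
By \eqref{Slarge} this is $o(S^{1/n})$. Lemma~\ref{holder}(ii), with all
$q_i=n$, now gives $\|\mu_h-\mu_h'\|=o(S)$. Together with \eqref{mainterm},
this shows that $\mu_h/S\to v_b\lambda$ weakly, and normalizing gives the
conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In view of Theorems~\ref{upper} and \ref{lower}, it remains to show that (iii)
implies (iv). Fix $b_0\in B$, normalize so that $c_{b_0}=1$, and let
$u_b=c_b\,dQ_b/dQ_{b_0}$. Since $B$ is countable, versions can be chosen with
$u_{b_0}=1$ and $u_a\le Cu_b$ everywhere, for all $a,b\in B$. Then
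$u=\sup_bu_b$ has values in $[1,C]$. Take $v_b=u_b/u$, and take $\lambda$
proportional to $uQ_{b_0}$.
\end{proof}

For two bases, the answer can be put in the same terms as the hypothesis.

\begin{coro}\label{two}
Let $a,b$ be independent bases and $C=C_n(K)$. Two distributions $Q_a,Q_b$ are
the conflations in bases $a$ and $b$ of some $n$ $K$-comparable distributions
if and only if $Q_a$ and $Q_b$ are $C^2$-comparable. In that case
\[
|Q_a(A)-Q_b(A)|\le\frac{C-1}{C+1},\qquad
|\log_2Q_a(A)-\log_2Q_b(A)|\le2\log_2C
\]
for all Borel sets $A$ that are not null, and neither constant can be lowered.
\end{coro}

\begin{proof}
Multiplying $c_aQ_a(A)\le Cc_bQ_b(A)$ by $c_bQ_b(A')\le Cc_aQ_a(A')$ gives
$C^2$-comparability. Conversely, $C^2$-comparability says that the suprema
$R=\sup_AQ_a(A)/Q_b(A)$ and $R'=\sup_AQ_b(A)/Q_a(A)$ satisfy $RR'\le C^2$. Then
$c_a=1$ and $c_b=R/C$ satisfy Theorem~\ref{main}(iii).

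For the first bound, let $x=Q_a(A)\ge y=Q_b(A)$ and $\Delta=x-y$. Since
$x(1-y)\le C^2y(1-x)$,
\[
\Delta=x(1-y)-y(1-x)\le(1-C^{-2})x(1-y)\le(1-C^{-2})(1+\Delta)^2/4.
\]
This rearranges to $(1-\Delta)/(1+\Delta)\ge1/C$, as required. The second bound
is comparability with $A'=\R$. For sharpness, take $Q_a$ and $Q_b$ proportional
to $C^2\epsilon\delta_0+\delta_1$ and $\epsilon\delta_0+\delta_1$. The first
bound is attained at $\epsilon=1/C$, and the second is approached as
$\epsilon\to0$.
\end{proof}

For two identical inputs $C=2$, so the gap of $1/3$ in Example~\ref{third} is
the largest possible. With three or more bases, there are constraints that no
pair detects.

\begin{exam}\label{three}
Let $Q_2,Q_3,Q_5$ give three fixed points the masses $(4,6,9)/19$, $(6,9,4)/19$
and $(9,4,6)/19$, respectively. Any two are $(27/8)$-comparable, so by
Corollary~\ref{two} any two are conflations of some distribution with itself,
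in their respective bases. For all three, Theorem~\ref{main}(iii) with $C=2$
would require $\frac94c_2\le2c_3$, $\frac94c_3\le2c_5$ and
$\frac94c_5\le2c_2$, which is impossible.
\end{exam}

Although the values of the conflations constrain one another, their existence
does not.

\begin{coro}\label{exist}
Let $B_0$ be the set of bases that are not perfect powers, and let
$B\subset B_0$. There is an a.c.\ distribution $P$ such that, for $b\in B_0$,
the conflation in base $b$ of $n$ copies of $P$ exists if and only if $b\in B$.
\end{coro}

\begin{proof}
Carry out the construction in Theorem~\ref{lower} for $B_0$, with $K=1$ and
$\lambda=(\delta_0+\delta_1)/2$. Let $v=1$, and let $v'$ equal $1/C$ at $0$ and
$1$ elsewhere. For $b\in B$, define the cut positions using $v$. For
$b\notin B$, define those of generation $k$ using $v$ or $v'$, according as
$\lfloor m_k/2\rfloor$ is even or odd. The proof is unchanged for $b\in B$.

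Now let $b\notin B$. When $m$ in \eqref{kzero} is even, \eqref{slowa} shows
that a single function is used throughout $W$, and the proof applies with that
function. Every large $m$ occurs for some $j$, because $k_0$ increases in
bounded steps. Hence both $\lambda$ and $v'\lambda/\lambda(v')$ are limit
points.
\end{proof}

\section{The Range of Validity of the Product Formula}

When the inputs are not comparable, a single cut can separate two of them, and
so remove the contribution of a block altogether. The next theorem shows that,
in terms of finite Lebesgue exponents, there are only two possibilities. Its
first part is a routine consequence of H\"older's inequality, and is included to
show that the second part is sharp. Let $f_0$ be the standard normal density.

\begin{thm}\label{lp}
Let $1\le p_1,\dots,p_n<\infty$ and $\sigma=\sum_i1/p_i$.
\begin{itemize}
\item[\rm(i)] Suppose $\sigma\le1$. If $P_i\in\PP$ has density $f_i\in L^{p_i}$
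for each $i$, and $\int\prod_if_i>0$, then in every base the conflation exists
and has density proportional to $\prod_if_i$.
\item[\rm(ii)] Suppose $\sigma>1$. Let $B$ be a set of pairwise independent
bases, let $Q_b\in\PP$ be arbitrary for $b\in B$, and let $\epsilon>0$. Then
there are $P_i\in\PP$ with densities $f_i$ such that
\[
\|f_i-f_0\|_1+\|f_i-f_0\|_{p_i}<\epsilon,\qquad0<\int\prod_if_i<\infty,
\]
and $\&_b(P_1,\dots,P_n)=Q_b$ for all $b\in B$.
\end{itemize}
\end{thm}

\begin{proof}
For (i), choose $q_i\in[1,p_i]$ with $\sum_i1/q_i=1$, so that $f_i\in L^{q_i}$.
Let $E_h$ denote averaging over the cells of $\D_h$. As $h\to0$,
$E_hf_i\to f_i$ in $L^{q_i}$, since $E_h$ is a contraction and convergence
holds for continuous functions of compact support. By H\"older's inequality,
$\prod_iE_hf_i\to\prod_if_i$ in $L^1$. Since
$h^{1-n}\Pi(I)=\int_I\prod_iE_hf_i$ for each cell $I$, the measures
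$h^{1-n}\mu_h$ converge weakly to $\prod_if_i(x)\,dx$.

\smallskip
\emph{Construction for} (ii). Put $q_i=\sigma p_i$, so that $\sum_i1/q_i=1$.
Choose $\beta_i$ with $1-1/p_i<\beta_i<1-1/q_i$, and set
\[
\beta=\sum_i\beta_i,\qquad
\gamma=\min_i\min\{\beta_i,\,1-1/q_i-\beta_i\}>0.
\]
Let $\psi_1$ be the uniform density on $(\frac18,\frac14]$, and let
$\psi_2,\dots,\psi_n$ be uniform densities on disjoint subintervals of
$(\frac34,1]$. Let $H$ be the product of their $n$ distribution functions. It
is Lipschitz, vanishes on $(-\infty,\frac34]$, and equals $1$ on $[1,\infty)$.

For each $a\in B$, choose a sequence $y_1^a,y_2^a,\dots$ whose empirical
distributions converge weakly to $Q_a$. Apply Lemma~\ref{place}, taking as
labels of generation $k$ the pairs $(a,t)$ with $a\in B$, $a\le m_k$ and
$1\le t\le m_k$. The label $(a,t)$ has target $y_t^a$. Its cut position is $0$
in base $a$, and $\frac12$ in every other base. Let $g_i$ be the density of the
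sum, over all blocks, of the copies of $\psi_i$ with mass $2^{-k\beta_i}$,
where $k$ is the generation.

One such copy has $L^{p_i}$ norm $O(2^{-k(\beta_i-1+1/p_i)})$, and generation
$k$ has at most $(\log_2k)^2$ blocks. Hence $g_i\in L^1\cap L^{p_i}$. Let $P_i$
have density $f_0+\tau g_i$, with $\tau>0$ so small that the normalized
densities $f_i$ satisfy the required bound on $f_i-f_0$.

\smallskip
\emph{Integrability of the product.} The product $\prod_i(f_0+\tau g_i)$ is
positive. Expand it so that each factor of each term is either $f_0$ or $\tau$
times the density of one copy. The term $f_0^n$ is integrable. In any other
term that is not identically zero, let $J$ be a block of the highest generation
$k$ that occurs, say in factor $i$. Then $J$ occurs in no other factor, since
the $\psi_l$ are carried by disjoint intervals. By Lemma~\ref{place}(c), every
other block in the term has generation less than $\sqrt k$, and each point lies
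in at most one block of each generation. A copy of generation $k'$ has density
$O(2^{k'})$. So the terms with a given $J$ and $i$ have total integral
$O(2^{-k\beta_i+n\sqrt k})$, and this is summable over $J$ and $i$.

\smallskip
\emph{The main contribution.} Fix $b\in B$ and a test function $\phi$. Let
$h=b^{-j}$ with $j\to\infty$, and define $k_0$ and $m$ by \eqref{kzero}. This
time take $W=\{k:|k-k_0|\le m\}$. Let $P_i'$ be the part of $P_i$ coming from
the generations in $W$, and let $P_i''=P_i-P_i'$. For large $j$ and all
$k\in W$, \eqref{slowa} and $2^m\le k_0$ give
\[
|m_k-m|\le1,\qquad m_k>\max(8,b),\qquad h<s_k,\qquad\sqrt k\le k_0-m.
\]
As before, no cell meets two of these blocks.

Rescale a block of generation $k\in W$, with label $(a,t)$, to $(0,1]$. The
cells then have length $u=2^kh$, and one of their endpoints is the number
$\theta'$ of Lemma~\ref{place}(b). A cell contributes only if it meets both
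$(\frac18,\frac14]$ and $(\frac34,1]$. If $a\ne b$, then
$|\theta'-\frac12|<\frac18$, so no cell contributes. If $a=b$, then
$|\theta'|<\frac18$, and the contribution has mass
$\tau^n2^{-k\beta}H(\theta'+u)$. Indeed, for $u\le\frac12$ both the
contribution and this expression vanish, and for $u>\frac12$ the cell
$(\theta',\theta'+u]$ contains $(\frac18,\frac14]$.

Now $H(\theta'+u)=H(u)=0$ if $k\le k_0-2$, and $H(\theta'+u)=H(u)=1$ if
$k\ge k_0+1$. For the two remaining generations,
$H(\theta'+u)=H(u)+O(1/m)$. Put
\[
S=\tau^n\sum_{k\in W}m_k2^{-k\beta}H(2^kh)\ge\tau^nm2^{-(k_0+1)\beta}.
\]
By Lemma~\ref{place}(a) and the choice of the points $y_t^b$,
\begin{equation}\label{mainlp}
\mu_h'(\phi)=S\bigl(Q_b(\phi)+o(1)\bigr)+O(2^{-k_0\beta})
=S\bigl(Q_b(\phi)+o(1)\bigr).
\end{equation}

\smallskip
\emph{The other generations.} By Lemma~\ref{holder}(i), a copy of $\psi_i$ of
generation $k_0+d$, $d\in\Z$, has $\|\cdot\|_{h,q_i}$ norm
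$O(2^{-k_0\beta_i-\gamma|d|})$. That generation has at most $(m+|d|)^2$ blocks.
The normal part has norm at most $h^{1-1/q_i}=O(2^{-k_0\beta_i-\gamma m})$.
Therefore
\[
\|P_i'\|_{h,q_i}=O(m^22^{-k_0\beta_i}),\qquad
\|P_i''\|_{h,q_i}=O(m^22^{-\gamma m}2^{-k_0\beta_i}).
\]
By Lemma~\ref{holder}(ii),
$\|\mu_h-\mu_h'\|=O(m^{2n}2^{-\gamma m}2^{-k_0\beta})=o(S)$. With
\eqref{mainlp}, this shows that $\mu_h/S\to Q_b$ weakly.
\end{proof}

\begin{exam}
Let $n=2$ and $1\le p<2$. There are two densities, arbitrarily close to $f_0$
in $L^1$ and in $L^p$ and with integrable product, whose conflation is a Cauchy
distribution in base 2, the Cantor distribution in base 3, and a point mass in
base 10. For $p=2$ this cannot happen.
\end{exam}

\begin{remk}
Taking $B=\{2\}$ shows that the hypothesis $0<\int\prod_if_i<\infty$ in
\cite[Theorem~3.3]{H} is not sufficient. The passage there from step functions
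to general densities interchanges the limit of the approximations with the
limit of the mesh. Theorem~\ref{lp}(i) supplies the product formula for bounded
densities, and hence for the normal and other classical a.c.\ families in
\cite[Theorems~6.1 and~7.1]{H}. It also supplies it for $K$-comparable
densities with integrable product, since then $f_i\le Kf_l$ almost everywhere
and each $f_i$ is in $L^n$. Thus, whenever the $Q_b$ are not all equal, the
densities in Theorem~\ref{main}(ii) necessarily have a nonintegrable product.
\end{remk}

\end{document}
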